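\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{3DPG Revisited: A Counterexample and a Short Proof of a Corrected
Limit Theorem for Networked Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
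\maketitle

\begin{abstract}
We revisit the Distributed Deep Deterministic Policy Gradient (3DPG) algorithm
of Redder, Ramaswamy and Karl. Their main theorem states that bounded 3DPG
iterates converge, that the averaged actor and critic gradients vanish at the
limit, and that the averaging distributions are stationary for the limiting
policy. We show that this theorem is false as stated. In a three-state game that
meets all of its assumptions, the weights stay bounded but do not converge, and
none of their accumulation points satisfies the conclusion. We then prove a
corrected theorem, in which a limiting distribution of the weights replaces
their limit. When the weights converge, it gives the original equations under
three further conditions on sampling and exploration, none of which can be
dropped. The proof needs only a telescoping sum, the Borel--Cantelli lemma,
martingale convergence and weak compactness. It allows the same unbounded Age of
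Information (AoI) as the original statement.
\end{abstract}

\begin{IEEEkeywords}
Actor-Critic Algorithms, Age of Information, Counterexamples, Experience Replay,
Multi-Agent Reinforcement Learning, Occupation Measures
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{gents} that learn over a network must work with old data and
with old copies of each other's policies. Redder, Ramaswamy and Karl \cite{RRK}
proposed 3DPG for this situation as a multi-agent version of DDPG \cite{DDPG}.
Their Theorem~1 describes its long-run behavior under weak hypotheses. Apart
from continuity and step-size conditions, it asks only for bounded trajectories
and a moment bound on the AoI.

The argument in \cite{RRK} interpolates the iterates, compares them with
non-autonomous ordinary differential equations (ODEs) by Gronwall's inequality,
and extracts a limiting ODE driven by a measure-valued path. It then refers to
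\cite{RH} for the convergence of this ODE to an equilibrium.

Our aim was a simpler proof of that theorem. \emph{No proof at full strength
exists, because the theorem is false.} We therefore determine which of its
assertions fail, and give a short proof of what remains.

\subsection{The Idea of the Proof}

The step-size weighted sum of the gradients used during a time window is the
displacement of the weights over that window. Divide by the sum of the step
sizes. The quotient tends to zero if the weights converge, and also if they are
bounded and the windows grow. The same quotient is, up to a vanishing error, the
integral of the gradient against the empirical distribution of the replayed
data. This gives the gradient equations without an ODE. It gives no convergence,
since motion on a circle also has zero mean velocity, and 3DPG can move in just
this way.

\subsection{Main Contributions and Paper Summary}

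\begin{itemize}
\item We disprove \cite[Thm.~1]{RRK}, even if convergence is read as convergence
along a subsequence (Theorem~\ref{thm:counter}).
\item We prove averaged gradient equations under the original assumptions alone
(Theorem~\ref{thm:main}(i)).
\item For convergent runs we recover every equation of \cite[Thm.~1]{RRK} under
three added assumptions (Corollary~\ref{cor}), and we show that each is needed
(Examples~\ref{ex:7}--\ref{ex:9}).
\end{itemize}
The proof of Theorem~\ref{thm:main} uses no interpolation, Lipschitz estimate,
Gronwall inequality or compactness in a path space. No result of \cite{RRK} or
\cite{RH} is invoked.

\textbf{Paper organization.} Sections~\ref{sec:games} and~\ref{sec:algo} fix the
setting and review earlier work. Section~\ref{sec:results} states the results.
Sections~\ref{sec:aoi}--\ref{sec:replay} prove the corrected theorem,
Section~\ref{sec:counter} contains the counterexamples, and
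Section~\ref{sec:end} concludes.

\section{Markov Games}
\label{sec:games}

We use the model of \cite{RRK}. There are $D$ agents, a Euclidean state space
$\cS=\prod_i\cS^i$, an action space $\cA=\prod_i\cA^i$ with
$\cA^i\subseteq\R^{d^i}$, a transition kernel $p(\cdot\mid s,a)$, rewards
$r^i(s,a)$ and a discount factor $\gamma\in(0,1)$.

Agent $i$ has an actor $\pi^i(s^i;\phi^i)\in\cA^i$ and a critic
$Q^i(s,a;\theta^i)$. We write $\pi(s;\phi)$ for the joint policy, and
$x=(\theta,\phi)$ for the vector of all weights, which lies in a Euclidean space
$\cX$. The action $a_n\in\cA$ is $\pi(s_n;\phi_n)$, possibly perturbed by
exploration noise. A fixed policy induces the kernel
\[
P_\phi(s,dy):=p(dy\mid s,\pi(s;\phi)).
\]
By $C_c$ we denote the continuous functions of compact support, a separable
space in the supremum norm.

\section{The 3DPG Algorithm}
\label{sec:algo}

\subsection{Actor-Critic Gradients and the Iteration}

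For $z=(x,s,a,s')$, the critic and actor update directions are
\begin{align*}
L^i(z)&:=\big[r^i(s,a)+\gamma Q^i(s',\pi(s';\phi);\theta^i)-Q^i(s,a;\theta^i)\big]
\nabla_{\theta^i}Q^i(s,a;\theta^i),\\
G^i(x,s)&:=\nabla_{\phi^i}\big[Q^i(s,\pi(s;\phi);\theta^i)\big].
\end{align*}
The bracket in $L^i$ is the temporal-difference (TD) error. Let
$\hat L^i(x,s,a):=\int L^i(x,s,a,s')\,p(ds'\mid s,a)$. In \cite{RRK}, $L^i$,
$G^i$ and $\hat L^i$ are written $\nabla_{\theta^i}l^i$, $\nabla_{\phi^i}g^i$
and $\nabla_{\theta^i}\hat l^i$.

At time $n$, agent $i$ holds the aged policy weights
$\phi_{\tau^i(n)}:=(\phi^j_{n-\tau_{ij}(n)})_{j\le D}$ and a replay memory whose
oldest transition has age $\Delta^i(n)$. It draws $M$ transitions, with time
indices $m^i(n,j)\in[n-\Delta^i(n),n]$ for $1\le j\le M$. It then sets
\begin{equation}
\label{eq:iter}
\begin{split}
\theta^i_{n+1}&=\theta^i_n+\frac{\alpha(n)}{M}\sum_m
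L^i(\theta_n,\phi_{\tau^i(n)},s_m,a_m,s_{m+1}),\\
\phi^i_{n+1}&=\phi^i_n+\frac{\beta(n)}{M}\sum_m G^i(\theta_n,\phi_{\tau^i(n)},s_m),
\end{split}
\end{equation}
where $m$ runs over the drawn indices.\footnote{The actor step is printed in
\cite{RRK} with $\theta_m$ and analyzed with $\theta_n$. All proofs and examples
below apply to both versions.}

\subsection{Network, Algorithm and Markov Game Assumptions}

The assumptions of \cite{RRK} are as follows.
\begin{itemize}
\item[(A1)] All $\tau_{ij}(n)$ are stochastically dominated by one variable
$\overline\tau$, and all $\Delta^i(n)$ by one variable $\overline\Delta$. For
some $q_1,q_2\ge1$, both $\E[\overline\tau^{q_1}]$ and
$\E[\overline\Delta^{q_2}]$ are finite.
\item[(A2)] The sequence $\alpha(n)>0$ decreases, $\sum\alpha(n)=\infty$ and
$\sum\alpha(n)^2<\infty$. Moreover $\beta(n)/\alpha(n)\to1$, and
$\beta(n)=\cO(n^{-1/q})$ for some $q\in[1,2)$ with $q\le\min(q_1,q_2)$.
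\item[(A3)] The sequences $(x_n)$ and $(s_n)$ are almost surely (a.s.) bounded,
and $\cA$ is compact.
\item[(A4)] The map $(s,a)\mapsto p(\cdot\mid s,a)$ is (weakly) continuous.
\item[(A5)] Actors and critics are fully connected feedforward networks with
$C^2$ activations.
\item[(A6)] Each $r^i$ is continuous.
\end{itemize}

\subsection{Additional Assumptions}

Parts of the corrected theorem need the following conditions, which are not
among those of \cite{RRK}.
\begin{itemize}
\item[(A7)] \emph{Sampling is blind to outcomes.} Let $\cG_n$ be generated by
$(x_l,s_l,a_l)_{l\le n}$ and by all sampled indices, past and future. Given
$\cG_n$, the state $s_{n+1}$ has law $p(\cdot\mid s_n,a_n)$.
\item[(A8)] \emph{Exploration vanishes:} $a_n-\pi(s_n;\phi_n)\to0$ a.s.
\item[(A9)] At least one of the following holds.

(a) \emph{The sample ages have a fixed law.} Let $\cH_n$ be generated by
$(x_l,s_l,a_l,s_{l+1})_{l\le n}$ and the indices drawn before time $n$. For each
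$i$ there is a law $\rho$ on $\{0,1,\dots\}$ such that, for all $j$ and all
large $n$, the index $m^i(n,j)$ is distributed given $\cH_n$ as $\max(n-d,0)$
with $d\sim\rho$.

(b) \emph{The game is aperiodic,} in the sense that
$P_\phi^{\ell+1}f-P_\phi^\ell f\to0$ uniformly on compact sets as
$\ell\to\infty$, for every $\phi$ and every $f\in C_c(\cS)$.
\end{itemize}

\subsection{Discussion of the Assumptions and Related Work}

Assumption (A7) holds when deliveries and minibatch draws are generated
independently of the game. Assumption (A9)(a) puts no restriction on the game.
It covers training on the current transition, uniform sampling from the last $N$
transitions, and i.i.d.\ unbounded ages. Assumption (A9)(b) puts no restriction
on the network. It holds if $p(\cdot\mid s,a)$ dominates a fixed nonzero
measure, and also if $p(\{s\}\mid s,a)$ is bounded away from zero. Neither
alternative requires a unique stationary distribution.

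There were earlier reasons to doubt convergence. Tsitsiklis and Van Roy
\cite{TVR} gave a nonlinear TD scheme that spirals to infinity, although (A3)
excludes such examples. Avrachenkov et al.\ \cite{ABDP} stress that the deep
Q-learning update is not a gradient and has no evident reason to converge.
Mazumdar et al.\ \cite{MRS,MRJS} study limit cycles of gradient learning in
games. Theorem~\ref{thm:counter} exhibits bounded rotation in \eqref{eq:iter}
itself, with a single agent. We know of no earlier counterexample to, or
correction of, \cite[Thm.~1]{RRK}. Our comments concern the arXiv paper; we have
not examined the later dissertation \cite{Redder}.

The tools in our positive result have known origins. Telescoping against
step-size weighted occupation measures is the simplest case of the
closed-measure method of Bolte, Pauwels and R\'ios-Zertuche \cite{BPR} and of
Bianchi and R\'ios-Zertuche \cite{BR}. Identifying limits of occupation measures
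by martingales is standard for controlled Markov noise \cite{Borkar}. The
Borel--Cantelli argument in Lemma~\ref{lem:aoi} is that of
\cite[Lemmas~2--3]{RRK}, and the idea of adding up all step sizes spent on one
transition comes from \cite[Lemma~7]{RRK}. We add a direct bound on the squares
of these totals, and the two stationarity arguments under (A9). Uniform replay
for a linear actor-critic method is analyzed in \cite{DMD}.

\section{Main Results}
\label{sec:results}

Fix an agent $i$, write $m(n,j)$ for $m^i(n,j)$, and put
$z_m:=(x_m,s_m,a_m,s_{m+1})$.

\begin{definition}
\label{def}
A \emph{window sequence} is a sequence of integer intervals $[n_k,n_k')$ with
$n_k\to\infty$ whose lengths $T_k:=\sum_{n_k\le n<n_k'}\alpha(n)$ satisfy
$\inf_kT_k>0$. The replay average of a sequence $(h_m)$ is
\[
\langle h_m\rangle_k:=\frac1{T_k}\sum_{n_k\le n<n_k'}\frac{\alpha(n)}{M}
\sum_{j=1}^Mh_{m(n,j)}.
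\]
A \emph{limiting distribution} of agent $i$ is a weak limit
$\Lambda=\lim_k\langle\delta_{z_m}\rangle_k$ along a window sequence. Its
$(s,a)$-marginal is denoted by $\mu^i_\infty$.
\end{definition}

The windows may depend on the sample path. By (A3) all $z_m$ lie in one compact
set, so every window sequence has a subsequence along which the limit exists.

\begin{remark}
This definition includes the distributions of \cite{RRK}. There, the empirical
law of the $n$th minibatch is held for a time $\alpha(n)$. One takes a limit
$\mu(\cdot)$ of time shifts of this process, in a topology in which time
integrals converge, and then takes $\lim_{t\to\infty}\mu(t)$. Since
$\alpha(n)\to0$, each $\int_t^{t+1}\mu$ is a limit of replay averages with
$T_k\to1$. By a diagonal argument, so is $\lim_t\mu(t)$.
\end{remark}

With the derivatives under the integral sign, which is how they arise in
\cite[Sec.~VI]{RRK}, the original statement reads as follows.

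\begin{claim}[{\cite[Thm.~1]{RRK}}]
Under (A1)--(A6), $x_n$ converges to some $x_\infty=(\theta_\infty,\phi_\infty)$,
and every agent has a limiting distribution with
\begin{align}
\int\hat L^i(x_\infty,s,a)\,\mu^i_\infty(ds,da)&=0,\label{eq:critic}\\
\int G^i(x_\infty,s)\,\mu^i_\infty(ds\times\cA)&=0,\label{eq:actor}\\
\int P_{\phi_\infty}(s,dy)\,\mu^i_\infty(ds\times\cA)&=\mu^i_\infty(dy\times\cA).
\label{eq:stat}
\end{align}
\end{claim}

\begin{theorem}
\label{thm:counter}
The Claim is false. There is an instance of \eqref{eq:iter} with a nonempty open
set of initial weights for which (A1)--(A9) hold and $(x_n)$ does not converge.
Moreover, no accumulation point of $(x_n)$ satisfies \eqref{eq:actor} and
\eqref{eq:stat} with any probability measure.
\end{theorem}

The corrected theorem averages over the weights as well as over the data.

\begin{theorem}
\label{thm:main}
Assume (A1)--(A6). Almost surely, the following hold for every agent $i$ and
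each of its limiting distributions $\Lambda$.
\begin{itemize}
\item[(i)] If $T_k\to\infty$, or if $(x_n)$ converges, then
$\int L^i\,d\Lambda=0$ and $\int G^i\,d\Lambda=0$.
\item[(ii)] Under (A7),
$\Lambda(dx,ds,da,ds')=\Lambda(dx,ds,da)\,p(ds'\mid s,a)$. In particular,
$\hat L^i$ is defined $\Lambda$-a.e.\ and
$\int\hat L^i\,d\Lambda=\int L^i\,d\Lambda$.
\item[(iii)] Under (A7)--(A9), the $(x,s)$-marginal $\nu$ of $\Lambda$ satisfies
$\nu P=\nu$, where $P$ is the kernel on $\cX\times\cS$ that keeps
$x=(\theta,\phi)$ fixed and moves $s$ by $P_\phi$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor}
Almost surely on the event that $(x_n)$ converges, every limiting distribution
of every agent satisfies \eqref{eq:actor} under (A1)--(A6), \eqref{eq:critic}
under (A1)--(A7), and \eqref{eq:stat} under (A1)--(A9).
\end{corollary}

\begin{proof}
On this event the $x$-marginal of $\Lambda$ is $\delta_{x_\infty}$. Insert this
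in Theorem~\ref{thm:main}.
\end{proof}

\section{Preliminaries and Age of Information Analysis}
\label{sec:aoi}

Let $\Delta_n\le n$ be the largest of all policy and data ages at time $n$, and
set
\[
\varepsilon_n:=\sum_{l=n-\Delta_n}^n\alpha(l).
\]

\begin{lemma}
\label{lem:aoi}
Almost surely, $n-\Delta_n\to\infty$, $\varepsilon_n\to0$ and
$\sum_n\alpha(n)\varepsilon_n<\infty$.
\end{lemma}

\begin{proof}
By (A1) and a union bound, $\P(\Delta_n>t)\le C\,\P(Z>t)$ for a constant $C$ and
$Z:=\overline\tau+\overline\Delta$, where $\E[Z^q]<\infty$. For every $\eta>0$,
\[
\sum_{n\ge1}\P(\Delta_n>\eta n^{1/q})
\le C\sum_{n\ge1}\P\big((Z/\eta)^q>n\big)\le C\,\E[(Z/\eta)^q]<\infty.
\]
The Borel--Cantelli lemma gives $\Delta_n=o(n^{1/q})$ a.s. In particular
$\Delta_n\le n/2$ eventually. As $\alpha(n)=\cO(n^{-1/q})$, we get
$\varepsilon_n=\cO((1+\Delta_n)n^{-1/q})\to0$. Finally,
$\sum_{n\ge1}(1+\Delta_n)n^{-2/q}$ has finite expectation, because
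$\E[\Delta_n]\le C\,\E[Z]$ and $q<2$.
\end{proof}

Call $(h_m)$ \emph{negligible} if $\langle h_m\rangle_k\to0$ for every window
sequence. This holds in two cases:
\begin{itemize}
\item if $h_m\to0$, because $m(n,j)\ge n-\Delta_n\to\infty$;
\item if $\sum_n\alpha(n)h_{m(n,j)}$ converges for each $j$, by Cauchy's
criterion and $\inf_kT_k>0$.
\end{itemize}
If $F$ is continuous and $(F(z_m))$ is negligible, then $\int F\,d\Lambda=0$ for
every limiting distribution $\Lambda$.

\section{Analysis of the Gradient Equations}
\label{sec:grad}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a sample path on which (A3) and Lemma~\ref{lem:aoi} hold. All arguments in
\eqref{eq:iter} and all $z_m$ lie in one compact set. On it each map
$F^i:=(L^i,G^i)$ is bounded and uniformly continuous, by (A5) and (A6). Hence
\begin{equation}
\label{eq:step}
\norm{x_{n+1}-x_n}=\cO(\alpha(n)).
\end{equation}
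Every time index used in step $n$ lies in $[n-\Delta_n,n]$. So the weights
$(\theta_n,\phi_{\tau^i(n)})$ differ from $x_{m(n,j)}$ by
$\cO(\varepsilon_n)=o(1)$. Since $\beta(n)/\alpha(n)\to1$, the block
$x^i=(\theta^i,\phi^i)$ satisfies
\[
x^i_{n+1}-x^i_n=\alpha(n)\Big[\frac1M\sum_{j=1}^MF^i(z_{m(n,j)})+o(1)\Big].
\]
Sum over the $k$th window and divide by $T_k$. This gives
\[
\int F^i\,d\Lambda=\lim_{k\to\infty}\frac{x^i_{n_k'}-x^i_{n_k}}{T_k}.
\]
The numerator is bounded, and it tends to zero if $(x_n)$ converges. In both
cases of (i), the limit is therefore zero.
\end{proof}

\section{Limiting Distributions of Experience Replays}
\label{sec:replay}

A transition may be replayed many times and out of order. The next lemma shows
that its noise still averages out.

\begin{lemma}
\label{lem:replay}
Let $(\cG_m)$ be any filtration for which all sampled indices are
$\cG_0$-measurable. Let $\xi_m$ be $\cG_{m+1}$-measurable, with
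$\E[\xi_m\mid\cG_m]=0$ and $|\xi_m|\le C$ for a constant $C$. Then $(\xi_m)$ is
a.s.\ negligible.
\end{lemma}

\begin{proof}
Fix $j$, write $m_n:=m(n,j)$, and let $W_m:=\sum_{n:\,m_n=m}\alpha(n)$. If
$l\le n$ and $m_l=m_n$, then $l\ge m_l=m_n\ge n-\Delta_n$. Thus, by
Lemma~\ref{lem:aoi},
\[
\sum_mW_m^2=\sum_{l,n:\,m_l=m_n}\alpha(l)\alpha(n)
\le2\sum_n\alpha(n)\varepsilon_n<\infty\quad\text{a.s.}
\]
The $W_m$ are $\cG_0$-measurable. On each event $\{\sum_m W_m^2\le c\}\in\cG_0$,
the partial sums of $\sum_mW_m\xi_m$ form an $L^2$-bounded martingale. So this
series converges a.s. Next,
\[
\sum_{m<K}W_m\xi_m-\sum_{n<K}\alpha(n)\xi_{m_n}
=\sum_{n\ge K:\,m_n<K}\alpha(n)\xi_{m_n}.
\]
The last sum is finite, since $m_n\to\infty$. If $n^*$ is its largest index,
then $K>m_{n^*}\ge n^*-\Delta_{n^*}$, so all its indices lie in
$[n^*-\Delta_{n^*},n^*]$. Its absolute value is thus at most
$C\sup_{n\ge K}\varepsilon_n\to0$. Hence $\sum_n\alpha(n)\xi_{m_n}$ converges.
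\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $g\in C_c(\cX\times\cS\times\cA)$ and $f\in C_c(\cS)$, let
\[
F(z):=g(x,s,a)\Big[f(s')-\int f(y)\,p(dy\mid s,a)\Big].
\]
This function is bounded, and continuous by (A4). By (A7),
Lemma~\ref{lem:replay} applies to $\xi_m=F(z_m)$. So a.s.\ $\int F\,d\Lambda=0$
for all $\Lambda$. Taking $f$ and $g$ from countable dense sets, we obtain this
for all $f,g$ outside one null set. The products $gf$ determine a measure, and
(ii) follows.
\end{proof}

For any $\ell\ge0$, the same proof applies to $\xi_{m-\ell}$ (zero for $m<\ell$)
and the filtration $(\cG_{\max(m-\ell,0)})$. So a.s.\ the factorization in (ii)
also holds for all $\ell$ and all limits
\begin{equation}
\label{eq:shift}
\Lambda_\ell=\lim_k\langle\delta_{z_{m-\ell}}\rangle_k.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By (A8), $a=\pi(s;\phi)$ holds $\Lambda$-a.e. By (ii), the $(x,s')$-marginal of
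$\Lambda$ is then $\nu P$. The same reasoning applies to each $\Lambda_\ell$.

\emph{Case (A9)(a).} Take $f\in C_c(\cX\times\cS)$. Put $f_m:=f(x_m,s_{m+1})$
for $m\ge0$, $f_m:=f_0$ for $m<0$, and $h_m:=f_m-f_{m-1}$. For large $n$,
\[
\E[h_{m(n,j)}\mid\cH_n]=B_n-B_{n-1},\qquad B_n:=\sum_{d\ge0}\rho(d)f_{n-d}.
\]
As $(B_n)$ is bounded and $\alpha(n)\downarrow0$, the series
$\sum_n\alpha(n)(B_n-B_{n-1})$ converges by Dirichlet's test. The remainders
$h_{m(n,j)}-(B_n-B_{n-1})$ are bounded martingale differences for large $n$, and
$\sum\alpha(n)^2<\infty$. So $\sum_n\alpha(n)h_{m(n,j)}$ converges a.s., and
$(h_m)$ is negligible. By \eqref{eq:step},
$h_m=f(x_m,s_{m+1})-f(x_m,s_m)+o(1)$. Therefore
\begin{equation}
\label{eq:balance}
\int f(x,s')\,d\Lambda=\int f(x,s)\,d\Lambda.
\end{equation}
Using a countable dense set of $f$, we conclude that $\nu P=\nu$.

\emph{Case (A9)(b).} Pass to a subsequence of the windows along which all limits
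\eqref{eq:shift} exist. Let $\nu_\ell$ be the $(x,s)$-marginal of
$\Lambda_\ell$, so that $\nu_0=\nu$. By \eqref{eq:step}, the $(x,s')$-marginal
of $\Lambda_{\ell+1}$ is $\nu_\ell$. Thus $\nu_\ell=\nu_{\ell+1}P$, and
$\nu=\nu_\ell P^\ell$ for all $\ell$. In particular, all $\nu_\ell$ have the
same $x$-marginal $\lambda$. Let $\cK$ be a compact set containing every $s_m$.
For $g\in C_c(\cX)$ and $f\in C_c(\cS)$,
\[
\Big|\int gf\,d(\nu P-\nu)\Big|
=\Big|\int g\,(P_\phi^{\ell+1}f-P_\phi^\ell f)\,d\nu_\ell\Big|
\le\norm{g}_\infty\int\sup_{\cK}\big|P_\phi^{\ell+1}f-P_\phi^\ell f\big|\,d\lambda.
\]
The right side tends to zero as $\ell\to\infty$, by (A9)(b) and bounded
convergence. Hence $\nu P=\nu$.
\end{proof}

\begin{remark}
The derivation of \eqref{eq:balance} does not use (A8). With persistent
exploration, (A7) and (A9)(a) therefore still give
$\mu^i_\infty(dy\times\cA)=\int p(dy\mid s,a)\,\mu^i_\infty(ds,da)$. This is
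stationarity under the actions actually played.
\end{remark}

\section{Counterexamples}
\label{sec:counter}

Throughout this section $D=M=1$, policies are not delayed, and $\gamma\in(0,1)$
is arbitrary. Unless stated otherwise, there is no exploration and the agent
trains on the current transition, as in \cite[Sec.~V-A]{RRK}. Then (A1), (A7),
(A8) and (A9)(a) hold trivially.

\subsection{Bounded Weights That Rotate}

We make the actor's bias $b\in\R^2$ move like a particle in a central force
field, with the critic's action weights $u\in\R^2$ as its velocity. An energy
keeps the weights bounded, and the angular momentum keeps $u$ away from zero.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{The game.} Let $\cS=\R$, $\cA=[-3,3]^2$, $r(s,a)=3s^2-2$ and $s_0=0$. The
state follows the cycle $0\to1\to-1\to0$ whatever the action, and $s^+$ denotes
the successor of $s$. Extend the measures $p(\cdot\mid s,a)=\delta_{s^+}$ by
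affine interpolation between the three states, and constantly outside $[-1,1]$.
This kernel is continuous and carried by $\{-1,0,1\}$. Its only stationary
distribution is the uniform one on these states.

\emph{The networks.} Let $\sigma:\R\to[-3,3]$ be smooth, with $\sigma(t)=t$ for
$|t|\le2$ and $\sigma(t)=0$ for $|t|\ge3$. Take the one-layer networks
\[
\pi(s;v,b)=\big(\sigma(v_1s+b_1),\,\sigma(v_2s+b_2)\big),\qquad
Q(s,a;u,w,c)=u\cdot a+ws+c,
\]
with all weights and biases trained. Let $\alpha(n)=\beta(n)=1/(n+n_0)$, where
$n_0$ is chosen below. Then (A2) and (A4)--(A6) hold, and only (A3) remains to
be checked.

\emph{The update.} For $y=(u,w,c,b)$ define
\[
E(y):=\norm{u}^2+w^2+c^2+2\norm{b}^2,\qquad J(y):=\det(b,u).
\]
Suppose that $v_1,v_2>5$ and $E(y)\le5$, so that $\norm{b}<2$. At $s=\pm1$ both
actor neurons have value and derivative zero. At $s=0$ the action is $b$. So,
with $\chi(s):=\mathbf 1\{s=0\}$, the actor gradient is $0$ in $v$ and
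$\chi(s)u$ in $b$. The critic value and the TD error at the three states are
\[
V(s):=\chi(s)\,u\cdot b+ws+c,\qquad e(s):=r(s)+\gamma V(s^+)-V(s).
\]
Hence \eqref{eq:iter} leaves $v$ fixed and reads
$y_{n+1}=y_n+\alpha(n)U(y_n,s_n)$, where
\[
U(y,s):=\big(e(s)\chi(s)b,\ e(s)s,\ e(s),\ \chi(s)u\big).
\]

\emph{Angular momentum and energy.} The increment of $b$ is parallel to $u$, and
that of $u$ is parallel to $b$. Therefore
\begin{equation}
\label{eq:J}
\nabla J(y)\cdot U(y,s)=0.
\end{equation}
Also $\frac12\nabla E(y)\cdot U(y,s)=e(s)V(s)+2\chi(s)\,u\cdot b$. Summing over
the three states, we have $\sum_sr(s)V(s)=-2u\cdot b$, because $r(0)=-2$ and
$r(\pm1)=1$. So
\begin{equation}
\label{eq:E}
\frac12\nabla E(y)\cdot\sum_sU(y,s)=\gamma\sum_sV(s)V(s^+)-\sum_sV(s)^2\le0
\end{equation}
by Cauchy--Schwarz, as in the analysis of linear TD learning \cite{TVR}.

\emph{Discretization.} The polynomials $U(\cdot,s)$ are bounded and Lipschitz on
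$\{E\le5\}$, and $\alpha(n)-\alpha(n+2)\le2\alpha(n)^2$. For large $n_0$,
$E(y_n)\le4$ therefore implies that the next three iterates lie in $\{E\le5\}$
and that
\[
y_{n+3}=y_n+\alpha(n)\sum_sU(y_n,s)+\cO(\alpha(n)^2),
\]
uniformly in $n$, $n_0$ and $y_n$. Since $E$ and $J$ are quadratic,
\eqref{eq:J} and \eqref{eq:E} give
\[
E(y_{n+3})\le E(y_n)+C\alpha(n)^2,\qquad
|J(y_{n+3})-J(y_n)|\le C\alpha(n)^2,
\]
with $C$ independent of $n$, $n_0$ and $y_n$. Choose $n_0$ so large that also
$C\sum_n\alpha(n)^2\le1/4$. Start anywhere in the open set
\[
\{v_1>5,\ v_2>5,\ E<7/2,\ |J|>3/4\}.
\]
This set is nonempty: take $u=(1,0)$, $b=(0,1)$ and $w=c=0$. By induction,
$E(y_n)\le4$ and $|J(y_n)|\ge1/2$ for all $n$ divisible by $3$. In particular,
(A3) holds.

\emph{Conclusion.} Since $y_{n+1}-y_n\to0$, every accumulation point has
$|J|\ge1/2$, and hence $u\ne0$. Equation \eqref{eq:stat} forces the uniform
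state distribution. The $b$-component of the integral in \eqref{eq:actor} is
then $u/3\ne0$. Finally, $b_{n+3}=b_n+\alpha(n)u_n$ for $n$ divisible by $3$. If
$u_n$ converged, its limit would be nonzero and $b_n$ would be unbounded. So the
weights do not converge.
\end{proof}

\begin{remark}
The step of \cite{RRK} that fails here is the assertion, after its Lemma~6, that
solutions of the limiting ODE tend to an equilibrium. In our example this ODE is
$\dot y=\frac13\sum_sU(y,s)$. It has circular solutions with $w=c=u\cdot b=0$
and $\norm{u}^2=2\norm{b}^2$, along which $\dot b=u/3$ and $\dot u=-2b/3$. A
counterexample for any $D$ is obtained by adding agents whose local states,
rewards and weights are zero.
\end{remark}

Restricting (A5) to deep networks of Gaussian Error Linear Units (GELUs), as
used in the experiments of \cite{RRK}, does not restore convergence either.

\begin{example}
Let $\cS=\mathbb C\times\R$, with the deterministic transition
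$(\zeta,h)\mapsto(\zeta e^{\mathrm ih},h/(1+|h|))$ and $s_0=(1,1)$. Let
$\alpha(n)=\beta(n)=1/(n+1)$. Then $s_n=(e^{\mathrm it_n},\alpha(n))$, where
$t_n:=\sum_{l<n}\alpha(l)$. Take the reward
\[
r=(1-\gamma)\operatorname{Re}\zeta
+\operatorname{Re}\big[\zeta(e^{\mathrm ih}-1)/h\big],
\]
extended continuously to $h=0$. Let the actor be arbitrary, and let the critic
have one or more GELU hidden layers and a linear output. Set its output bias to
$c_0=1$ and its other parameters to zero. All hidden outputs and output weights
vanish, so only $c$ moves, by
$c_{n+1}=c_n+\alpha(n)[r(s_n)-(1-\gamma)c_n]$. Induction gives $c_n=\cos t_n$,
which is bounded and does not converge.
\end{example}

\subsection{None of (A7)--(A9) Can Be Dropped}

The next examples use the spaces, networks and step sizes from the proof of
Theorem~\ref{thm:counter}. Each has constant weights and satisfies all of
(A1)--(A9) except the assumption named. So the Claim remains false if
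convergence is simply added to its hypotheses.

\begin{example}[Without (A7)]
\label{ex:7}
Let $s_0=0$. Let the successor of $s$ be $-1$ with probability
$\frac12\min(|s|,1)$, and $1$ otherwise. Let $r=s-\gamma$, $w=1$, and all other
weights be zero, so that $Q=s$. The memory holds the latest transition that
ended in state $1$. Its age has a geometric tail. Every replayed TD error is
$(s-\gamma)+\gamma-s=0$, and $u=0$, so the weights never move. Every limiting
distribution is carried by $s=\pm1$, where the expected TD error is $-\gamma$.
Thus the $c$-component of \eqref{eq:critic} fails.
\end{example}

\begin{example}[Without (A8)]
\label{ex:8}
Let rewards and weights be zero. Let the exploration noise be $(\pm1,0)$ with
independent signs, and let $s_{n+1}$ be the first coordinate of $a_n$. Every
limiting distribution is carried by $s=\pm1$, whereas
$P_{\phi_\infty}(s,\cdot)=\delta_0$. Thus \eqref{eq:stat} fails.
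\end{example}

\begin{example}[Without (A9)]
\label{ex:9}
Take the three-state cycle with zero rewards and weights. The memory holds the
latest transition whose time index is divisible by $3$, so its age is at most
$2$. Only the state $0$ is replayed, and $\delta_0$ is not stationary. Thus
\eqref{eq:stat} fails.
\end{example}

Example~\ref{ex:9} also contradicts \cite[Lemma~7]{RRK}. The proof of that lemma
replaces the successor of each sampled state by the sampled state itself. This
telescopes for consecutive samples, but not for general ones.

\section{Conclusions and Future Work}
\label{sec:end}

Under (A1)--(A6), 3DPG need not converge, and its replayed states need not
become stationary. Its gradient equations do hold on average over weights and
data. For convergent runs, (A7)--(A9) give all the equations claimed in
\cite{RRK}, and no ODE is needed to prove them.

We leave open which verifiable conditions on the game and the networks force
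convergence. By Theorem~\ref{thm:counter}, bounded weights, a unique stationary
distribution and perfect communication together are not enough.

\end{document}
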